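\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Asymptotically Optimal Scheduling in a Quantum Switch:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhambay, Vasantam and Walton proved that their Average Reward Entanglement (ARE) scheduler is asymptotically throughput optimal for a quantum switch with arbitrary topology, finite memories, positive decoherence probabilities and bounded i.i.d.\ request arrivals. We prove this theorem with one telescoping identity, one expansion of a square and Foster's criterion. The proof uses no fluid limit and no estimate of convergence to equilibrium, and it gives an explicit sufficient update period. If the scheduler follows the Bellman equation in every state, the same computation shows that it is exactly throughput optimal for every fixed update period, including a period of one slot.
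\end{abstract}

\section{Introduction}

A quantum switch turns entanglement that it shares with its neighbours into entanglement among those neighbours. Its links generate Link-Level Entanglements (LLEs) at random and keep them in small memories, where they decohere. A request is served by fusing one LLE from each link of a prescribed set. An LLE spent now is unavailable later, so the scheduler influences its own future options.

In a classical switch there is no such influence, and the MaxWeight policy of Tassiulas and Ephremides \cite{TE} is throughput optimal. This remains true in a quantum switch whose LLEs last for one slot \cite{VT}. Zubeldia, Jhunjhunwala and Maguluri \cite{ZJM} studied longer lifetimes in particular topologies. Bhambay, Vasantam and Walton \cite{BVW} then treated a general topology. They found the capacity region, showed that MaxWeight can fail to achieve it, and introduced the ARE scheduler. Every $\tau$ slots, ARE solves an average reward Markov Decision Process (MDP) for the LLEs, with the current request queues as weights. Their main theorem \cite[Theorem 5]{BVW} is that ARE is asymptotically throughput optimal as $\tau$ grows.

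The proof in \cite{BVW} passes through a fluid limit with two time scales. It combines tightness, martingale concentration, mixing bounds, a Lyapunov argument for the fluid model, and a transfer of stability back to the Markov chain. The same authors later used this method to prove throughput optimality of a related policy in a more general model \cite{MDPN}.

A shorter route is known for related policies. \c{C}elik, Le and Modiano \cite{CLM} studied a wireless scheduler that also solves a queue-weighted MDP once per frame, and bounded the drift of a quadratic function over a long frame. Neely \cite{Neely} used frames that end at renewal times. The work closest to ours is that of Srikant \cite[Theorem 1]{Srikant}, who gives a frame argument for an LP-based scheduler in a quantum switch. He invokes Doeblin's theorem to obtain convergence to equilibrium uniformly over policies. He then expands the quadratic drift, replaces transient service rates by stationary ones, sums the total variation errors, and takes the frame long enough to absorb them. This argument can be adapted to ARE, and it is the simplest earlier route that we know.

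The proofs in \cite{BVW,CLM,Srikant} all wait for the service process to approach equilibrium. We show that this step can be dropped. Give each LLE state a \emph{credit}: the expected service that the current policy will deliver before decoherence next resets the memories. Then
\begin{quote}
\emph{service delivered plus credit held grows, in expectation, at exactly the stationary rate, from every initial state and from the first slot.}
\end{quote}
This takes a few lines to check, and the usual MaxWeight calculation then finishes the proof.

\subsection{Our contributions}
We work in the model of \cite{BVW}, with finite memories, positive decoherence probabilities and bounded i.i.d.\ arrivals.
\begin{enumerate}
\item We prove the main theorem of \cite{BVW} for every topology and every choice of optimal MDP policy, randomized or not, with an explicit bound on the update period (Theorem~\ref{thm:main}). Sections~\ref{sec:identity} and~\ref{sec:proofmain} contain the whole proof. There is no scaling limit, convergence theorem, coupling or total variation estimate. The only theorem quoted is Foster's criterion.
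\item The credit accounts exactly for the error that a mixing argument only bounds. If ARE follows the Bellman equation in every state, these errors cancel between successive frames, up to a constant. ARE is then throughput optimal for every fixed $\tau\geq1$, and its average queue length is $O(1/\epsilon)$ when the arrival rates have slack $\epsilon$ (Theorem~\ref{thm:exact}).
\end{enumerate}

The tools are classical. The credit is the solution of Poisson's equation that comes from a minorization condition \cite{Nummelin}. Lemma~\ref{lem:bellman} is Ross's reduction of an average reward problem to a discounted one \cite{Ross}. The expansion of the square over a frame is standard \cite{GNT}, and we share it with \cite{CLM,Srikant}. Poisson's equation has also been used to correct drift calculations for queues in an uncontrolled Markov environment; see \cite{GHH,HG} and their references. Our contribution is to apply this correction to ARE, where the environment is controlled and the correction changes with the policy.

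We do not claim the first exactly throughput optimal scheduler. One is given in \cite{MDPN}, and \cite[Section 1]{Srikant} reports a result by which one step of value iteration per slot suffices. Theorem~\ref{thm:exact} concerns ARE itself, at a fixed period.

\subsection{Organization}
Section~\ref{sec:model} describes the switch and Section~\ref{sec:policies} defines the scheduler. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Two appendices recover the capacity region and the fluid theorems of \cite{BVW}. The main proofs use neither appendix.

\section{System Model and Dynamics}\label{sec:model}

\subsection{Basic Notation}
Inequalities between vectors and the positive part $[\,\cdot\,]_+$ are taken coordinatewise, and $\bm 1$ is the all-ones vector. For a matrix $P$, a distribution $\nu$ and a scalar- or vector-valued function $f$ on a finite set, we write $Pf(\bm z)=\sum_{\bm z'}P(\bm z,\bm z')f(\bm z')$ and $\nu f=\sum_{\bm z}\nu(\bm z)f(\bm z)$.

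\subsection{Switch Topology}
The switch has a finite set $\mathcal L$ of links and $R$ request types. Each link stores at most $B$ LLEs, so the LLE state lies in $\mathcal Z=\{0,\dots,B\}^{\mathcal L}$. An attempt to serve a request of type $r$ consumes one LLE from each link of a nonempty set $\mathcal L_r\subset\mathcal L$ and succeeds with probability $\gamma_r$.

A schedule $\bm n\in\Z_+^R$ lists the numbers of attempts made in one slot. Let $\mathcal N(\bm z)$ be the set of schedules allowed in LLE state $\bm z$. We use only that it is nonempty and that its members satisfy $\bm n\leq B\bm 1$.

\subsection{Quantum Switch Dynamics}

\subsubsection{Request Queues}
In slot $t$ the scheduler sees $\bm X(t)=(\bm Q(t),\bm Z(t))\in\Z_+^R\times\mathcal Z$ and chooses $\bm n(t)\in\mathcal N(\bm Z(t))$. The number $\hat n_r(t)$ of successful attempts of type $r$ is binomial with parameters $n_r(t)$ and $\gamma_r$. The request queues obey
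\begin{equation}\label{eq:queue}
\bm Q(t+1)=[\bm Q(t)-\hat{\bm n}(t)]_+ +\bm a(t).
\end{equation}
The arrival vectors $\bm a(t)\in\Z_+^R$ are bounded and i.i.d.\ with mean $\bm\lambda$, and are independent of all other sources of randomness. Cumulative arrivals and offered service are
\[
\bm A(t)=\sum_{i=0}^{t-1}\bm a(i),\qquad \bm S(t)=\sum_{i=0}^{t-1}\hat{\bm n}(i).
\]

\subsubsection{Link-Level Entanglements}
Fresh LLEs are generated in i.i.d.\ batches, and those that do not fit in the memories are lost. As in the definition of ARE in \cite{BVW}, scheduled LLEs are consumed even if no request is waiting. At the end of a slot, each remaining LLE of link $l$ decoheres independently with probability $d_l\in(0,1]$. Given the history up to the choice of $\bm n(t)$, the state $\bm Z(t+1)$ therefore has a law $P(\,\cdot\mid\bm Z(t),\bm n(t))$ that does not involve the request queues.

\subsubsection{Reset Property}
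Whatever the schedule, all remaining LLEs decohere with probability at least
\[
\delta=\prod_{l\in\mathcal L}d_l^{\,B}>0 .
\]
Let $\nu$ be the law of the next LLE state when this happens. If the state is recorded before fresh LLEs are added, $\nu$ is the point mass at $\bm 0$. If it is recorded afterwards, $\nu$ is the law of one batch, truncated at $B$. Under either convention,
\begin{equation}\label{eq:reset}
P(\bm z'\mid\bm z,\bm n)\geq\delta\,\nu(\bm z')\qquad\text{for all }\bm z,\bm z'\in\mathcal Z,\ \bm n\in\mathcal N(\bm z).
\end{equation}
We need no other property of $P$.

\section{An Optimal Scheduling Scheme}\label{sec:policies}

\subsection{Scheduling Policies}
A \emph{request-agnostic} policy $\pi$ chooses $\bm n\in\mathcal N(\bm z)$ with probability $\pi(\bm n\mid\bm z)$ whenever the LLE state is $\bm z$. Let $\mathcal A$ be the set of these policies. The transition matrix and the mean service vector of $\pi$ are
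\[
P_\pi(\bm z,\bm z')=\sum_{\bm n}\pi(\bm n\mid\bm z)P(\bm z'\mid\bm z,\bm n),
\qquad
\bm u_\pi(\bm z)=\sum_{\bm n}\pi(\bm n\mid\bm z)\,(\gamma_rn_r)_{r=1}^R .
\]
Its \emph{stationary service rate} is $\bm s(\pi)=\mu^\pi\bm u_\pi$, where $\mu^\pi$ is a stationary distribution of the finite matrix $P_\pi$. Lemma~\ref{lem:credit} shows in passing that any stationary distribution gives the same value.

\subsection{Capacity Region}
For $\epsilon>0$, the arrival rates with slack $\epsilon$ form the set
\[
\mathcal C^\epsilon=\{\bm\lambda\in\R_+^R:\ \bm\lambda+\epsilon\bm 1\leq\bm s(\pi)\text{ for some }\pi\in\mathcal A\}.
\]
Let $\mathcal C^\circ=\bigcup_{\epsilon>0}\mathcal C^\epsilon$, and let $\bar{\mathcal C}$ be the set obtained by putting $\epsilon=0$. The set of stabilizable rates lies between $\mathcal C^\circ$ and $\bar{\mathcal C}$; see \cite[Theorem 1]{BVW} or Appendix~\ref{app:capacity}. This motivates the following terminology from \cite{BVW}.

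\begin{defn}
A scheduler is \emph{throughput optimal} if it is positive recurrent whenever $\bm\lambda\in\mathcal C^\circ$. A sequence of schedulers is \emph{asymptotically throughput optimal} if, for each $\epsilon>0$, all but finitely many of them are positive recurrent on the whole of $\mathcal C^\epsilon$.
\end{defn}

\subsection{The Average Reward Entanglement Scheduler}
For each $\bm q\in\Z_+^R$, fix any policy
\begin{equation}\label{eq:are}
\pi^\star(\bm q)\in\operatorname*{arg\,max}_{\pi\in\mathcal A}\ \bm q\cdot\bm s(\pi).
\end{equation}
The \emph{ARE scheduler with period $\tau\in\mathbb N$} uses $\pi^\star(\bm Q(k\tau))$ throughout the frame of slots $k\tau,\dots,(k+1)\tau-1$. By \eqref{eq:are} and the definition of $\mathcal C^\epsilon$,
\begin{equation}\label{eq:slack}
\bm q\cdot\bm s(\pi^\star(\bm q))\geq\bm q\cdot\bm\lambda+\epsilon\norm{\bm q}_1\qquad\text{if }\bm\lambda\in\mathcal C^\epsilon .
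\end{equation}

The usual way to solve \eqref{eq:are}, also described in \cite{BVW}, is to find $g\in\R$ and $W:\mathcal Z\to\R$ that satisfy the Bellman equation
\begin{equation}\label{eq:bellman}
g+W(\bm z)=\max_{\bm n\in\mathcal N(\bm z)}\Big\{\sum_rq_r\gamma_rn_r+\sum_{\bm z'}P(\bm z'\mid\bm z,\bm n)W(\bm z')\Big\},\qquad\bm z\in\mathcal Z .
\end{equation}
We call $\pi$ a \emph{Bellman policy for $\bm q$} if, for some solution of \eqref{eq:bellman}, it uses only maximizing schedules in every state. Bellman policies exist and satisfy \eqref{eq:are} (Lemma~\ref{lem:bellman}). Condition \eqref{eq:are} is weaker, since it does not restrict a policy in states that it never visits in equilibrium.

Under ARE, $(\bm X(k\tau))_{k\geq0}$ is a time-homogeneous Markov chain. We call the scheduler \emph{positive recurrent} if this chain has a finite set of states whose next visit takes finite expected time from every initial state. For an irreducible chain this is the usual notion. In general it means that the chain enters one of finitely many positive recurrent classes in finite expected time; see also Remark~\ref{rem:class}.

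\section{Main Results}\label{sec:results}

Both theorems concern the model of Section~\ref{sec:model}. Put
\[
H=\frac B\delta,\qquad M=\tfrac12\big(\E\norm{\bm a(0)}_2^2+RB^2\big).
\]

\subsection{Stochastic Stability}

\begin{thm}\label{thm:main}
Let $\epsilon>0$ and $\tau>H/\epsilon$. For every choice of maximizers in \eqref{eq:are} and every $\bm\lambda\in\mathcal C^\epsilon$, ARE with period $\tau$ is positive recurrent. Hence any sequence of ARE schedulers whose periods tend to infinity is asymptotically throughput optimal.
\end{thm}

The threshold $H/\epsilon$ does not depend on the arrival law. Periods $\tau(c)=(\log c)^2$, rounded to positive integers, give \cite[Theorem 5]{BVW}.

\subsection{Stability at a Fixed Period}

\begin{thm}\label{thm:exact}
Suppose that $\pi^\star(\bm q)$ is a Bellman policy for $\bm q$, for every $\bm q$. Then ARE is throughput optimal for every period $\tau\geq1$. Moreover, if $\bm\lambda\in\mathcal C^\epsilon$, then from every initial state
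\[
\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\E\norm{\bm Q(k\tau)}_1\leq\frac{M\tau+RBH}{\epsilon}.
\]
\end{thm}

\section{Proofs of Main Results}\label{sec:proofs}

We use Foster's criterion in the following form \cite[Theorem 11.3.4]{MT}. Let $(Y_k)$ be a Markov chain on a countable set, $\Phi$ a real function that is bounded below, $F$ a set of states and $b\geq0$ a constant. If $\E_x\Phi(Y_1)-\Phi(x)\leq-1+b\,\mathbb I\{x\in F\}$ for all $x$, then $\min\{k\geq1:Y_k\in F\}$ has finite mean from every $x$.

Since $\mathcal Z$ is finite, ARE is therefore positive recurrent as soon as some $\Phi$, bounded below, satisfies
\begin{equation}\label{eq:foster}
\E\big[\Phi(\bm X(\tau))\mid\bm X(0)=(\bm q,\bm z)\big]-\Phi(\bm q,\bm z)\leq-\eta\norm{\bm q}_1+C\qquad\text{for all }(\bm q,\bm z),
\end{equation}
with constants $\eta,C>0$. Take $F=\{(\bm q,\bm z):\eta\norm{\bm q}_1<C+1\}$ and $b=C+1$.

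\subsection{The Credit Identity}\label{sec:identity}

For $\pi\in\mathcal A$, let $K_\pi(\bm z,\bm z')=P_\pi(\bm z,\bm z')-\delta\nu(\bm z')$. By \eqref{eq:reset}, this matrix is nonnegative with row sums $1-\delta$. Define the \emph{credit}
\[
\bm h_\pi=\sum_{j\geq0}K_\pi^{\,j}\,\bm u_\pi .
\]
Since $\bm 0\leq\bm u_\pi\leq B\bm 1$, the geometric series gives $\bm 0\leq\bm h_\pi\leq H\bm 1$.

\begin{lem}\label{lem:credit}
We have $\bm s(\pi)=\delta\,\nu\bm h_\pi$. If $\bm Z(0)=\bm z$ and $\pi$ is used in slots $0,\dots,t-1$, then
\begin{equation}\label{eq:credit}
\E\big[\bm S(t)+\bm h_\pi(\bm Z(t))\big]=\bm h_\pi(\bm z)+t\,\bm s(\pi).
\end{equation}
\end{lem}

\begin{proof}
By definition $\bm h_\pi=\bm u_\pi+K_\pi\bm h_\pi$, that is,
\[
\bm u_\pi+P_\pi\bm h_\pi-\bm h_\pi=\delta\,\nu\bm h_\pi .
\]
The right side is a constant vector, and averaging over $\mu^\pi$ shows that it equals $\bm s(\pi)$. Evaluating at $\bm Z(i)$ and taking expectations gives
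$\E[\hat{\bm n}(i)+\bm h_\pi(\bm Z(i+1))-\bm h_\pi(\bm Z(i))]=\bm s(\pi)$.
Sum over $i<t$.
\end{proof}

\subsection{Stochastic Stability: Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Let $\bm\lambda\in\mathcal C^\epsilon$ and $\bm X(0)=(\bm q,\bm z)$. Write $\pi=\pi^\star(\bm q)$, $\bm A=\bm A(\tau)$ and $\bm S=\bm S(\tau)$. Postponing arrivals to the end of the frame can only increase the final queues. Formally, \eqref{eq:queue} and the bound $[x+y]_+\leq[x]_++y$ for $y\geq0$ give, by induction, $\bm Q(\tau)\leq[\bm q-\bm S]_++\bm A$. With $L(\bm q)=\frac12\norm{\bm q}_2^2$, squaring yields
\[
L(\bm Q(\tau))-L(\bm q)\leq\bm q\cdot(\bm A-\bm S)+L(\bm A)+L(\bm S).
\]
The last two terms have total mean at most $M\tau^2$. Take expectations, insert $\E\bm A=\tau\bm\lambda$ and the value of $\E\bm S$ from \eqref{eq:credit}, and apply \eqref{eq:slack}. For every $\tau\geq1$ we obtain
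\begin{equation}\label{eq:drift}
\E L(\bm Q(\tau))-L(\bm q)\leq-\tau\epsilon\norm{\bm q}_1+\bm q\cdot\big(\E\bm h_\pi(\bm Z(\tau))-\bm h_\pi(\bm z)\big)+M\tau^2 .
\end{equation}
The middle term is at most $H\norm{\bm q}_1$. So if $\tau>H/\epsilon$, then \eqref{eq:foster} holds with $\Phi=L$, $\eta=\tau\epsilon-H$ and $C=M\tau^2$. \hfill$\blacksquare$

\begin{rem}[Convergence to equilibrium plays no part]
The proof uses only that $\bm u_\pi+P_\pi\bm h-\bm h=\bm s(\pi)$ has solutions bounded uniformly in $\pi$. This can hold for periodic LLE chains, whose distributions need not converge. Suppose, in place of \eqref{eq:reset}, that the next visit $T\geq1$ to some fixed state has mean at most $m$ for all initial states and all $\pi\in\mathcal A$. Then $\bm h(\bm z)=\E_{\bm z}\sum_{i<T}(\bm u_\pi(\bm Z(i))-\bm s(\pi))$ vanishes at that state, by the cycle formula for $\mu^\pi$, and so solves the equation. Its coordinates lie in $[-Bm,Bm]$, and Theorem~\ref{thm:main} follows with $H=2Bm$.
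\end{rem}

\subsection{Stability at a Fixed Period: Proof of Theorem~\ref{thm:exact}}

We now keep the middle term of \eqref{eq:drift}. The point is that a switch to a Bellman policy never lowers the queue-weighted credit. Let
\[
V(\bm q,\bm z)=\sup_{\pi\in\mathcal A}\ \bm q\cdot\bm h_\pi(\bm z)\in\big[0,H\norm{\bm q}_1\big].
\]

\begin{lem}\label{lem:bellman}
For every $\bm q$ a Bellman policy exists. Each Bellman policy $\pi$ for $\bm q$ satisfies $\bm q\cdot\bm h_\pi(\bm z)=V(\bm q,\bm z)$ for all $\bm z$, and attains the maximum in \eqref{eq:are}.
\end{lem}

\begin{proof}
With $P$ replaced by $P-\delta\nu$, the right side of \eqref{eq:bellman} is a $(1-\delta)$-contraction of $W$ in the maximum norm. Its fixed point solves \eqref{eq:bellman} with $g=\delta\,\nu W$. So Bellman policies exist.

Now let $(g,W)$ be any solution, and let $\pi$ use only maximizing schedules. Adding a constant to $W$, we may assume that $g=\delta\,\nu W$. Then \eqref{eq:bellman} gives $W\geq\bm q\cdot\bm u_{\pi'}+K_{\pi'}W$ for every $\pi'\in\mathcal A$, with equality for $\pi'=\pi$. Iterating gives $W\geq\bm q\cdot\bm h_{\pi'}$, again with equality for $\pi$. Thus $\bm q\cdot\bm h_\pi=V(\bm q,\cdot)$. The last claim follows because $\bm s(\pi')=\delta\,\nu\bm h_{\pi'}$.
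\end{proof}

Return to \eqref{eq:drift}, where $\pi=\pi^\star(\bm q)$ is now a Bellman policy. By Lemma~\ref{lem:bellman}, $\bm q\cdot\bm h_\pi(\bm z)=V(\bm q,\bm z)$. Since $\bm q\leq\bm Q(\tau)+\tau B\bm 1$, we also have
\[
\bm q\cdot\bm h_\pi(\bm Z(\tau))\leq\bm Q(\tau)\cdot\bm h_\pi(\bm Z(\tau))+\tau RBH\leq V(\bm X(\tau))+\tau RBH .
\]
Hence the function $\Phi(\bm q,\bm z)=L(\bm q)-V(\bm q,\bm z)$ satisfies
\begin{equation}\label{eq:drift2}
\E\Phi(\bm X(\tau))-\Phi(\bm q,\bm z)\leq-\tau\epsilon\norm{\bm q}_1+\tau(M\tau+RBH).
\end{equation}
Moreover $\Phi\geq\sum_r(q_r^2/2-Hq_r)\geq-RH^2/2$. So \eqref{eq:foster} holds for every $\tau\geq1$ and every $\epsilon>0$, which proves throughput optimality. Summing \eqref{eq:drift2} over $N$ frames gives
\[
\tau\epsilon\sum_{k=0}^{N-1}\E\norm{\bm Q(k\tau)}_1\leq\Phi(\bm q,\bm z)+\tfrac12RH^2+N\tau(M\tau+RBH).
\]
Divide by $N\tau\epsilon$ and let $N\to\infty$. \hfill$\blacksquare$

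\begin{rem}[A single recurrent class]\label{rem:class}
In either theorem the recurrent class is unique if $\mathbb P(\bm a(0)=\bm 0)>0$. For $\bm q\neq\bm 0$, inequality \eqref{eq:slack} gives an $r$ with $q_r>0$ and $s_r(\pi^\star(\bm q))>0$. ARE keeps using $\pi^\star(\bm q)$ while no request arrives or leaves, and by \eqref{eq:credit} this policy eventually serves queue $r$ with positive probability. So, with positive probability, nothing arrives and the queues shrink until they are empty. By \eqref{eq:reset}, one more frame can lead to $(\bm 0,\bm z_0)$, for any fixed $\bm z_0$ with $\nu(\bm z_0)>0$. This state is thus accessible from every state.
\end{rem}

\section{Conclusion}
Once stored entanglement is counted as a credit towards future service, the stability of ARE follows from the classical MaxWeight calculation. A change of policy costs each queue at most $H$ units of credit, so slack $\epsilon$ pays for the changes when $\tau>H/\epsilon$. A change to a Bellman policy costs no queue-weighted credit, and then every period works. We have not tried to optimize $H=B/\delta$, which is large when decoherence is slow. Sharper bounds on the credit would improve both the sufficient period and the bound on queue lengths.

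\appendix

\section{Capacity Region}\label{app:capacity}

For completeness we recover \cite[Theorem 1]{BVW}. The argument for necessity is a condensed form of the one given there.

\begin{prop}
Let $\mathcal C$ be the set of rates for which some scheduler that depends only on $\bm X(t)$ makes the chain $(\bm X(t))_{t\geq0}$ positive recurrent. Then $\mathcal C^\circ\subset\mathcal C\subset\bar{\mathcal C}$.
\end{prop}

\begin{proof}
The first inclusion is Theorem~\ref{thm:exact} with $\tau=1$. For the second, start the chain in a stationary distribution. Put $\pi(\bm n\mid\bm z)=\mathbb P(\bm n(0)=\bm n\mid\bm Z(0)=\bm z)$, with an arbitrary choice at states of probability zero. The law of $\bm Z(0)$ is stationary for $P_\pi$, so $\E\bm S(t)=t\bm s(\pi)$. By \eqref{eq:queue}, $\bm A(t)-\bm S(t)\leq\bm Q(t)$. If $a_{\max}$ bounds the arrivals, stationarity gives
\[
\lambda_r-s_r(\pi)\leq\E\min\{Q_r(t)/t,\,a_{\max}\}=\E\min\{Q_r(0)/t,\,a_{\max}\},
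\]
and the right side tends to $0$ as $t\to\infty$.
\end{proof}

\section{Fluid Limit and Fluid Stability}\label{app:fluid}

Lemma~\ref{lem:credit} also yields \cite[Theorems 3 and 4]{BVW}. Consider ARE systems indexed by $c\in\mathbb N$, with periods $\tau=\tau(c)$ such that $\tau\to\infty$ and $\tau/c\to0$. Assume that the arrivals are bounded uniformly in $c$ and that their means converge to $\bm\lambda$. Assume also that $\norm{\bm Q(0)}_1\leq c$ and that $\bm Q(0)/c$ converges to $\bar{\bm Q}(0)$ almost surely. Let $\bm D(t)=\bm Q(0)+\bm A(t)-\bm Q(t)$ count the actual departures. Interpolate linearly, and set $\bar{\bm Q}^c(t)=\bm Q(ct)/c$ and $\bar{\bm D}^c(t)=\bm D(ct)/c$.

\begin{prop}
Under these assumptions, $(\bar{\bm Q}^c,\bar{\bm D}^c)_c$ is tight for uniform convergence on compact intervals. Every weak limit $(\bar{\bm Q},\bar{\bm D})$ is almost surely Lipschitz, with $\bar{\bm D}$ nondecreasing, and satisfies
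\begin{equation}\label{eq:fluid}
\bar{\bm Q}(t)=\bar{\bm Q}(0)+t\bm\lambda-\bar{\bm D}(t),
\qquad
\int_{t_1}^{t_2}\bar{\bm Q}(t)\cdot\big(d\bar{\bm D}(t)-\bm s(\pi)\,dt\big)\geq0
\end{equation}
for all $t\geq0$, $0\leq t_1<t_2$ and $\pi\in\mathcal A$. If $\bm\lambda\in\mathcal C^\epsilon$, every Lipschitz solution of \eqref{eq:fluid} with $\bar{\bm Q}\geq\bm 0$ has $\bar{\bm Q}(t)=\bm 0$ for $t\geq\norm{\bar{\bm Q}(0)}_2/\epsilon$.
\end{prop}

\begin{proof}
The scaled paths have bounded initial values and a common Lipschitz constant. So the Arzel\`a--Ascoli theorem gives tightness, and limits inherit the Lipschitz and monotonicity properties. The equation in \eqref{eq:fluid} follows from Chebyshev's inequality for the arrivals.

Fix $t_1,t_2$ and $\pi$. There are $O(c/\tau)$ frames inside $[ct_1,ct_2]$. For such a frame $k$, let $\bm q_k=\bm Q(k\tau)$, so that $\norm{\bm q_k}_1=O(c)$. Let $\bm S_k$ and $\bm D_k$ be the offered service and the departures in the frame. Their $r$th coordinates agree unless $q_{k,r}<B\tau$, so $\bm q_k\cdot\bm D_k\geq\bm q_k\cdot\bm S_k-RB^2\tau^2$. By \eqref{eq:credit} and \eqref{eq:are}, the mean of $\bm q_k\cdot\bm S_k$ given the history at time $k\tau$ is at least $\tau\,\bm q_k\cdot\bm s(\pi)-H\norm{\bm q_k}_1$. Writing $\xi_k$ for the deviation from this conditional mean, we get
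\[
\frac1{c^2}\sum_k\bm q_k\cdot\big(\bm D_k-\tau\bm s(\pi)\big)\geq\frac1{c^2}\sum_k\xi_k-O(1/\tau)-O(\tau/c).
\]
The $\xi_k$ are martingale differences of size $O(c\tau)$, so $c^{-2}\sum_k\xi_k$ has mean zero and variance $O(\tau/c)$. The right side therefore tends to $0$ in probability.

The left side is a Riemann sum within $O(\tau/c)$ of the integral in \eqref{eq:fluid}, evaluated at $(\bar{\bm Q}^c,\bar{\bm D}^c)$. That integral is continuous under uniform convergence of paths with a common Lipschitz constant. Hence it is almost surely nonnegative for each weak limit. A countable dense set of triples $(t_1,t_2,\bm s(\pi))$ gives all the inequalities simultaneously.

Finally, if $\bm\lambda\in\mathcal C^\epsilon$, choose $\pi$ with $\bm s(\pi)\geq\bm\lambda+\epsilon\bm 1$. By \eqref{eq:fluid},
\[
L(\bar{\bm Q}(t_2))-L(\bar{\bm Q}(t_1))=\int_{t_1}^{t_2}\bar{\bm Q}\cdot(\bm\lambda\,dt-d\bar{\bm D})\leq-\epsilon\int_{t_1}^{t_2}\norm{\bar{\bm Q}}_1\,dt\leq-\epsilon\int_{t_1}^{t_2}\norm{\bar{\bm Q}}_2\,dt .
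\]
So $\norm{\bar{\bm Q}}_2$ is nonincreasing, and its derivative is at most $-\epsilon$ at almost every time at which it is positive.
\end{proof}

\end{document}
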